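# How Many E-Steps Does Decomposable Contrastive Learning Need? A Convex-Optimization Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning with infinitely many negatives becomes decomposable once each anchor carries a Gamma auxiliary variable, and can then be trained by expectation maximization (EM), as proposed by Chen et al. (2022). We determine how often these variables must be refreshed. We consider convex model classes accessed only through exact M-steps, and allow any adaptive, randomized choice of the variables. At temperature $\beta$, the number of rounds needed to reach excess loss $\epsilon$, in the worst case over instances of all sizes, is
$$\frac{1+o(1)}{\beta}\left(\frac1{\sqrt\epsilon}+2\log\log\frac1\beta\right)$$
as $\beta\to0$, uniformly in $0<\epsilon\le1$. An accelerated EM attains this, whereas plain EM needs $\Theta(\beta^{-2}\epsilon^{-1})$ rounds. The lower bound persists when the minibatch version of the loss is mixed into the M-step, provided the batch size and $1/\epsilon$ are $e^{o(1/\beta)}$. In the same model, other pairwise decomposable surrogates can save at most a constant factor as $\epsilon\to0$.

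## 1 Introduction

The contrastive loss of an anchor contains the logarithm of an average over all negatives, so its minibatch gradient is biased. Chen et al. [5] remove the logarithm by Bayesian data augmentation. For fixed auxiliary variables, their loss is an average over pairs and has unbiased stochastic gradients. They alternate between resampling the variables and updating the model.

This replaces one non-decomposable problem by a sequence of decomposable ones, and we ask how long the sequence must be. To isolate that cost, we let every decomposable problem be solved exactly and every normalizer be computed exactly. We restrict attention to convex model classes, where local minima are not an obstacle. In this setting our contributions are as follows.

- We give an accelerated EM that stores two numbers per anchor and needs roughly the square root of the number of rounds of plain EM.
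- We prove that no rule for choosing the auxiliary variables does better at low temperature, including in the leading constants. Besides the accelerated rate familiar from smooth optimization, there is an unavoidable burn-in of $(2+o(1))\beta^{-1}\log\log\beta^{-1}$ rounds.
- We examine two ways around the bound. Mixing in the minibatch loss does not help when the batch size and $1/\epsilon$ are subexponential in $1/\beta$. Arbitrary pairwise surrogates save at most a constant factor as $\epsilon\to0$.

## 2 The Round Complexity of Bayesian Data Augmentation

### 2.1 Setting

Write $D=1/\beta$ and $\langle x,y\rangle=\frac1n\sum_{i=1}^n x_iy_i$, with associated norm $\|\cdot\|$. Other operations on vectors act coordinatewise.

A *logit* is a similarity divided by $\beta$, so it lies in $[-D,D]$. Anchor $i$ has a positive logit $\sigma_{i+}(\theta)$ and a random negative logit $\sigma_{i\omega}(\theta)$, where $\omega\sim\nu_i$. Define
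$$Z_i(\theta)=\mathbb E_\omega e^{\sigma_{i\omega}(\theta)},\qquad t(\theta)=\log Z(\theta),\qquad P(\theta)=\frac1n\sum_i\sigma_{i+}(\theta).$$
The loss with infinitely many negatives and its decomposable surrogate are
$$\mathcal L(\theta)=\langle1,t(\theta)\rangle-P(\theta),\qquad Q_u(\theta)=\langle u,Z(\theta)\rangle-P(\theta).$$
The augmentation of [5] is the identity $e^{-n\mathcal L(\theta)}=\int_{u\ge0}e^{-nQ_u(\theta)}\,du$. Given $\theta$, the variable $u_i$ is Gamma with shape $1$ and rate $Z_i(\theta)$.

**Convex instances.** An instance is *convex* if $\theta$ ranges over a compact convex subset $\Theta$ of a Euclidean space and all logits are affine in $\theta$. Examples include free embeddings of finitely many inputs in high dimension, parametrized by their Gram matrix, and weighted concatenations of fixed encoders.

**Rounds and schemes.** A *scheme* is given a starting point $\theta_0\in\Theta$. In each *round* it chooses $u\in[0,\infty)^n$ and receives a minimizer of $Q_u$ over $\Theta$, with all its logits and normalizers. Ties are broken lexicographically.

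The scheme may be randomized, may use the entire history, and may know everything about the instance except $\Theta$. Thus it learns which logits are attainable only by training. It *succeeds* if it outputs some $\hat\theta\in\Theta$ with $\mathcal L(\hat\theta)-\min_\Theta\mathcal L\le\epsilon$.

Let $T^*(\beta,\epsilon)$ be the least $T$ such that, for every $n$, some $T$-round scheme succeeds with probability at least $1/2$ on every convex instance with $n$ anchors and from every starting point.

### 2.2 Plain and Stochastic EM

The stochastic approximation recursion in Appendix C of [5], if kept exactly, amounts to
$$u^k=(1-\lambda_k)u^{k-1}+\lambda_k\,\xi^k/Z(\theta_{k-1}),\qquad \theta_k=\arg\min_\Theta Q_{u^k}.\tag{1}$$
Here the $\xi^k_i$ are independent $\mathsf{Gamma}(1,1)$ variables, the weights $\lambda_k\in[0,1]$ are deterministic, and $\lambda_1=1$. Plain EM takes $\xi^k\equiv1$ and $\lambda_k\equiv1$.

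**Proposition 1.** *Let $\beta\le1/30$ and $0<\epsilon\le1$.*

1. *Plain EM satisfies $\mathcal L(\theta_T)-\min\mathcal L\le12/(\beta^2T)$ on every convex instance. On some convex instance it needs at least $1/(2\beta^2\epsilon)$ rounds.*
2. *If also $\epsilon\ge e^{-1/(4\beta)}$, then on that instance the iterate $\theta_T$ of (1) succeeds with probability less than $1/2$ whenever $\sum_{k\le T}\lambda_k\le1/(4\beta^2\epsilon)$.*

In particular, under the conditions of the second part, the weights $\lambda_k=1/k$ need exponentially many rounds in $1/(\beta^2\epsilon)$.

### 2.3 Accelerated EM

Start from $t^0=t(\theta_0)$, $z^0=0$ and $A_0=1/8$. Round $k$ consists of the following steps.

- **Schedule**: Let $w_k>0$ solve $w(e^w-1)=8D^2/A_{k-1}$. Set $a_k=4D/(e^{w_k}-1)$ and $A_k=A_{k-1}+a_k$.
- **Extrapolation**: Set $v^k=(A_{k-1}t^{k-1}+a_kz^{k-1})/A_k$ and $u^k=e^{-v^k}$.
- **M-step**: Obtain a minimizer $\theta_k$ of $Q_{u^k}$.
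- **E-step**: Compute $t^k=t(\theta_k)$ and $r^k=u^kZ(\theta_k)$. Set $z^k=\mathrm{clip}_{[-D,D]}\big(z^{k-1}+a_k(r^k-1)\big)$.

**Theorem 2.** *Let $0<\beta,\epsilon\le1$. On every convex instance, accelerated EM reaches excess loss $\epsilon$ within*
$$\frac1\beta\left(\sqrt{\frac{1+\beta}{\epsilon}}+2\log\log\frac{65}{\beta^2}+(1+\beta)\log\frac1\epsilon+6\right)$$
*rounds.*

For $\beta=\epsilon=0.01$ this is fewer than 2,600 rounds, while plain EM can need 500,000.

### 2.4 Lower Bounds

The implementation in [5] mixes the surrogate with a minibatch loss. To model this, let $\hat Z_i$ be the average of $e^{\sigma_{i\omega}}$ over $B$ independent negatives. Put $\mathcal L_B=\langle1,\mathbb E\log\hat Z\rangle-P$. As in $\mathcal L$, the positive is not part of the normalizer.

In a *$B$-mixed round*, the scheme chooses $u\ge0$ and $\mu\in[0,1]$, and receives the minimizer of $Q_u+\mu\langle1,\mathbb E\log\hat Z\rangle$. This covers every objective $\lambda Q_{u'}+(1-\lambda)\mathcal L_B$ with $\lambda\in[0,1]$.

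**Theorem 3.** *For every $\delta>0$ there are $\beta_0,c>0$ such that, for all $\beta\le\beta_0$ and $0<\epsilon\le1$,*
$$T^*(\beta,\epsilon)\ge\frac{1-\delta}{\beta}\left(\frac1{\sqrt\epsilon}+2\log\log\frac1\beta\right).$$
*The same bound holds for schemes with $B$-mixed rounds if $B/\epsilon\le e^{c/\beta}$.*

For every $\delta>0$ we have $\log(1/\epsilon)\le\delta\epsilon^{-1/2}+O_\delta(1)$. Theorems 2 and 3 therefore match.

**Corollary 4.** *As $\beta\to0$, uniformly in $0<\epsilon\le1$,*
$$T^*(\beta,\epsilon)=(1+o(1))\,\beta^{-1}\big(\epsilon^{-1/2}+2\log\log\beta^{-1}\big).$$

**On the burn-in.** The iterated logarithm has the following informal explanation. An anchor with $r_i=u_iZ_i$ contributes progress $(r_i-1)\log r_i$. This is quadratic near $r_i=1$ but barely superlinear for large $r_i$. When the excess loss $\Delta$ is large, an instance can concentrate the large ratios on a few new anchors in every round. Then $\Delta$ shrinks by a factor of only about $1-\frac\beta2\log\Delta$, so $\log\log\Delta$ falls by about $\beta/2$ per round.

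**On other augmentations.** In a *pairwise round*, the scheme chooses arbitrary continuous functions $\phi_{i+}$ and $\phi_{i\omega}$, and receives the minimizer over $\Theta$ of
$$\sum_i\Big(\phi_{i+}(\sigma_{i+}(\theta))+\mathbb E_\omega\,\phi_{i\omega}(\sigma_{i\omega}(\theta))\Big).$$
The functions need not be convex and may encode any number of auxiliary variables.

**Theorem 5.** *Let $\beta>0$ and $\epsilon<\log\cosh\frac1{2\beta(T+2)}$. For some $n$, every scheme with $T$ pairwise rounds fails with probability greater than $1/2$ on some convex instance with $n$ anchors.*

Hence $(1-o(1))/(\beta\sqrt{8\epsilon})$ pairwise rounds are necessary as $\epsilon\to0$. In this limit, for fixed $\beta\le1$, accelerated EM is within a factor $\sqrt{8(1+\beta)}$ of the best pairwise scheme.

## 3 Conclusion

For convex classes with exact M-steps, the EM procedure of [5] can be accelerated quadratically, up to a burn-in term, and Corollary 4 identifies the limit at low temperature.

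Our results count black-box rounds. They do not bound the running time of methods that interleave single gradient steps with partial refreshes. The hard instances are polytopes built for the purpose, so a particular architecture may be easier. The upper bound has not been established for nonconvex classes or noisy normalizers.

## A More Related Work

**Auxiliary Normalizers** Gamma augmentation with EM was used earlier for Bradley–Terry models [4], and its variational form goes back to [3]. SogCLR [18] tracks per-anchor normalizers by moving averages, and NeuCLIP [15] predicts them with a network. For convex problems, SCENT [16] obtains an $O(1/\sqrt T)$ rate from $T$ stochastic gradient steps, which is a different resource from ours. *We study the cost that remains when sampling noise and inner optimization error are both removed.*

**Expectation Maximization** EM is a proximal point method [6], and $O(1/T)$ rates are known for it and for Sinkhorn's algorithm [8, 12]. The upper bound in Proposition 1 adapts the argument of [8] and serves only as a baseline. Extrapolated EM is standard [13], and recent work studies acceleration through the spectrum at a fixed point [14]. *We are not aware of an earlier lower bound for arbitrary choices of the Gamma variables, or of a matching global upper bound.*

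**Accelerated Methods** Our algorithm follows Güler's accelerated proximal point template [9]. For Euclidean proximal oracles the exact optimal rate is known [11], and our term $1/(\beta\sqrt\epsilon)$ is its analogue at radius $1/\beta$. Confining the momentum iterate to a box and treating large gradient coordinates separately comes from work on matrix scaling [1]. *Our new ingredient is a schedule that uses the full $r\log r$ progress of large coordinates, which yields the optimal burn-in.*

**Oracle Lower Bounds** Revealing a staggered maximum of affine functions one piece at a time is a method of Nemirovski; see [10], and [7, 17] for randomized algorithms. Theorem 5 adapts the chain constructions of [2, 17]. *Theorem 3 requires highly skewed pieces, because symmetric ones do not exploit the one-sided growth of the exponential surrogate.*

## B Proof of Proposition 1

We first record what an M-step certifies.

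**Lemma 6.** *In a convex instance, let $\theta$ minimize $Q_u$, where $u>0$. Put $r=uZ(\theta)$ and $g=1-r$. Then for every $\theta'\in\Theta$,*
$$\mathcal L(\theta)-\mathcal L(\theta')\le\langle g,\,t(\theta)-t(\theta')\rangle.\tag{2}$$
*Moreover,*
$$J:=\langle r-1,\log r\rangle\ge\langle|g|,\log(1+|g|)\rangle.\tag{3}$$

*Proof.* Write $t,t',P,P'$ for the values at $\theta$ and $\theta'$. Let $\theta_\alpha=(1-\alpha)\theta+\alpha\theta'$ for $\alpha\in(0,1)$. Hölder's inequality gives $Z(\theta_\alpha)\le Z(\theta)e^{\alpha(t'-t)}$, so
$$0\le Q_u(\theta_\alpha)-Q_u(\theta)\le\langle r,e^{\alpha(t'-t)}-1\rangle-\alpha(P'-P).$$
Dividing by $\alpha$ and letting $\alpha\to0$ gives $P'-P\le\langle r,t'-t\rangle$, which is (2). Inequality (3) follows from $|\log r_i|\ge\log(1+|1-r_i|)$. □

From now on, $\theta^*$ minimizes $\mathcal L$, $t^*=t(\theta^*)$, and $\Delta_k=\mathcal L(\theta_k)-\mathcal L(\theta^*)$. Note that $\Delta_k\le4D$.

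**Upper bound.** For plain EM, $\log r=t(\theta_k)-t(\theta_{k-1})$. Applying (2) with $\theta'=\theta_{k-1}$ and with $\theta'=\theta^*$ gives
$$\Delta_{k-1}-\Delta_k\ge J,\qquad \Delta_k\le2D\langle|g|,1\rangle.$$
The function $x\log(1+x)$ is convex and increasing on $[0,\infty)$, and is at least $x^2/2$ on $[0,2]$. By (3) and Jensen's inequality, $\Delta_{k-1}\ge\Delta_k+\Delta_k^2/(8D^2)$. As long as $\Delta_k>0$, it follows that
$$\frac1{\Delta_k}-\frac1{\Delta_{k-1}}\ge\frac1{8D^2+\Delta_k}\ge\frac1{12D^2}.$$
Summing over $k$ proves the bound.

**Lower bounds.** Take one anchor, $\Theta=[-D,D]$, $\theta_0=D$ and $\gamma=\epsilon/D$. Let the negative logit be $\theta$ and the positive logit be $(1-\gamma)\theta$. Then $\mathcal L=\gamma\theta$, and success means $\theta\le0$. The M-step returns $\log((1-\gamma)/u)$ clipped to $[-D,D]$. Plain EM moves by at most $2\gamma$ per round, so it needs at least $D/(2\gamma)=D^2/(2\epsilon)$ rounds.

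For (1), we have $1/Z(\theta_k)\le e^{-D}+(1+2\gamma)u^k$. Hence
$$\mathbb Eu^1=e^{-D},\qquad \mathbb Eu^k\le(1+2\gamma\lambda_k)\mathbb Eu^{k-1}+\lambda_ke^{-D}.$$
With $\Lambda=\sum_{k\le T}\lambda_k$, this gives $\mathbb Eu^T\le\Lambda e^{2\gamma\Lambda-D}$. Success requires $u^T\ge1/2$. If $\Lambda\le D^2/(4\epsilon)$, Markov's inequality bounds its probability by
$$\frac{D^2}{2\epsilon}e^{-D/2}\le\frac{D^2}2e^{-D/4}<\frac12,$$
where we used $D\ge30$. □

## C Proof of Theorem 2

**A decreasing potential.** Let $g=1-r^k$, and let $J$ be as in (3). Apply (2) to $\theta_{k-1}$ with weight $A_{k-1}$ and to $\theta^*$ with weight $a_k$. Since $t^k-v^k=\log r^k$,
$$A_k\Delta_k-A_{k-1}\Delta_{k-1}\le-A_kJ+a_k\langle g,z^{k-1}-t^*\rangle.\tag{4}$$

Fix a coordinate $i$, and write $z=z_i^{k-1}$ and $z'=z_i^k$. Clipping is a projection onto an interval containing $t_i^*$, so $(z'-z+a_kg_i)(t_i^*-z')\ge0$. Rearranging,
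$$a_kg_i(z-t_i^*)\le\tfrac12(z-t_i^*)^2-\tfrac12(z'-t_i^*)^2+E_i,$$
where $E_i=a_kg_i(z-z')-\frac12(z-z')^2$.

The schedule satisfies $2Da_k=A_{k-1}w_k$ and $4D/a_k=e^{w_k}-1$. Since $|z-z'|\le2D$,
$$\begin{aligned}
E_i&\le\min\{a_k^2g_i^2/2,\ 2Da_k|g_i|\}\\
&=A_{k-1}|g_i|\,w_k\min\Big\{\frac{|g_i|}{e^{w_k}-1},1\Big\}\\
&\le A_{k-1}|g_i|\log(1+|g_i|).
\end{aligned}$$
The last step holds because $\log(1+x)$ is concave and increasing.

By (3), the average of the $E_i$ is at most $A_kJ$. So (4) shows that $A_k\Delta_k+\frac12\|z^k-t^*\|^2$ is nonincreasing. Its initial value is at most $(D+D^2)/2$. With $y_k=8D^2/A_k$, we obtain
$$\Delta_k\le(1+\beta)y_k/16.$$

**Counting rounds.** Let $w(y)$ be the increasing inverse of $w\mapsto w(e^w-1)$. Then $y_0=64D^2$ and $y_{k-1}/y_k=1+w(y_{k-1})/(2D)$. Using $\log(1+x)\ge x/(1+x)$,
$$1\le\Big(1+\frac{2D}{w(y_{k-1})}\Big)\log\frac{y_{k-1}}{y_k}\le\int_{y_k}^{y_{k-1}}\Big(1+\frac{2D}{w(y)}\Big)\frac{dy}y.$$

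Let $T$ be the first index with $y_T\le y_*:=16\epsilon/(1+\beta)$, so that $\Delta_T\le\epsilon$. Sum the last display over $k<T$ and substitute
$$\frac{dy}y=\Big(\frac1w+1+\frac1{e^w-1}\Big)dw\le\Big(\frac2w+1\Big)dw.$$
This yields
$$T\le1+\log\frac{y_0}{y_*}+\frac{4D}{w(y_*)}+2D\log\frac{w(y_0)}{w(y_*)}.$$

Since $w(y_0)\ge1$, we have $w(y_0)\le\log(1+y_0)\le\log(65D^2)$. Also $w(y)\ge\log(1+\sqrt y)\ge2\sqrt y/(2+\sqrt y)$, so
$$\frac1{w(y_*)}\le\frac14\sqrt{\frac{1+\beta}\epsilon}+\frac12\le\frac1{\sqrt\epsilon}.$$
Finally, $1+\log(y_0/y_*)\le1+\log(8D^2/\epsilon)\le4D+\log(1/\epsilon)$. Substituting these estimates proves the theorem. □

## D Lower Bound for Gamma Augmentation

Fix a rational $\eta\in(0,1/20]$, and put
$$H=(1-\eta)D,\qquad W=2(1-\eta)H.$$
We treat both claims of Theorem 3 together. For ordinary rounds, set $\rho=1$ and $\mu=0$. For $B$-mixed rounds, set $\rho=\eta/B$. In either case, let $e_0=\frac{1-\rho}\rho e^{-\eta D}$.

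**Lemma 7.** *For $k=1,\dots,m$, let $S_k\subseteq(0,1]$ be a half-open interval with rational endpoints and length $|S_k|>0$. Let $q_k\in(0,1)$ and $h_k>0$, and put*
$$c_k=W|S_k|\,q_k(1-q_k)h_k.$$
*Suppose that*

- *(a) $h_kq_k\le\eta$ for all $k$, and $4c_1\le\eta D$;*
- *(b) $\sum_{j\ne k:\,S_j\cap S_k\ne\emptyset}q_j\le\eta$ for all $k$;*
- *(c) $c_{k+1}<c_k\big(1-\frac1W\log(1+\frac{h_k}{1-2\eta})\big)$ for all $k<m$;*
- *(d) $c_m>\epsilon+e_0$.*

*Then for some $n$, every scheme with $m-1$ rounds fails with probability greater than $1/2$ on some convex instance with $n$ anchors.*

*Proof.* Choose $\zeta>0$ so that (c) and (d) hold with slack greater than $2\zeta$. Let $n\to\infty$ through common denominators of the endpoints. Below, "with high probability" refers to this limit, and all bounds are uniform over schemes.

**The instance.** Draw independent $\xi_{ik}\sim\mathsf{Bernoulli}(q_k)$, and define
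$$g_i^k=h_k(q_k-\xi_{ik})\,\mathbf 1\{i/n\in S_k\},\qquad F_k(x)=\max_{j\le k}\{c_j+\langle g^j,x\rangle\},\qquad F=F_m.$$
Each $g_i^k$ has mean zero and is at most $\eta$. For $i/n\in S_k$ and any function $f$,
$$\mathbb E[g_i^kf(\xi_{ik})]=-h_kq_k(1-q_k)\,(f(1)-f(0)).\tag{5}$$
The model class is the polytope
$$\Theta=\{(x,P):x\in[-H,H]^n,\ -D\le P\le\langle1,x\rangle-F(x)\},$$
and the starting point is $(0,-c_1)$. Every positive logit equals $P$. The negative logit of anchor $i$ equals $x_i$ with probability $\rho$ and $-D$ otherwise.

The mean of $\langle|g^k|,1\rangle$ is $2c_k/W$, so with high probability it is at most $3c_k/W$ for all $k$. On this event, $|F|\le4c_1\le\eta D$ on the box. Hence every $x$ in the box occurs in $\Theta$, all logits lie in $[-D,D]$, and the instance is valid. Furthermore,
$$0\le\mathcal L(x,P)-\big(\log\rho+\langle1,x\rangle-P\big)\le e_0.\tag{6}$$

**The optimum.** Set $x_i^*=H$ if $\xi_{ik}=1$ for some $k$ with $i/n\in S_k$, and set $x_i^*=-H$ otherwise. By (b), for $i/n\in S_k$, the probability that no other index forces $x_i^*=H$ is at least $1-\eta$. Therefore (5) gives
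$$\mathbb E\langle g^k,x^*\rangle\le-2H(1-\eta)\,c_k/W=-c_k.$$
The summands are bounded and independent across $i$. So with high probability $F(x^*)\le\zeta$, and by (6),
$$\min_\Theta\mathcal L\le\log\rho+\zeta+e_0.\tag{7}$$

**The M-step.** An M-step sets $P=\langle1,x\rangle-F(x)$ and minimizes over the box
$$\frac1n\sum_i\phi_i(x_i)-\langle1,x\rangle+F(x),\qquad\phi_i(s)=u_i\rho e^s+\mu\chi(s).\tag{8}$$
Here $\chi(s)=\mathbb E\log\frac{Ne^s+(B-N)e^{-D}}B$, with $N\sim\mathsf{Binomial}(B,\rho)$. This function is convex and satisfies $0\le\chi'\le B\rho$. Thus $0\le\mu\chi'\le\eta$ in both cases.

The objective (8) is strictly decreasing in coordinates with $u_i=0$ and strictly convex in the others. Its minimizer is therefore unique, and the same holds with $F_k$ in place of $F$.

For $y\ge1-\eta$, let $X_i(y)$ minimize $\phi_i(s)-ys$ over $[-H,H]$. We claim that for $y'\ge y$,
$$0\le X_i(y')-X_i(y)\le\log\Big(1+\frac{y'-y}{1-2\eta}\Big).\tag{9}$$
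Monotonicity is clear. If $s=X_i(y)<s'=X_i(y')$, then $\phi_i'(s)\ge y$ and $\phi_i'(s')\le y'$. Hence $u_i\rho e^s\ge1-2\eta$. Convexity of $\chi$ also gives $u_i\rho(e^{s'}-e^s)\le y'-y$. Dividing proves (9).

**One piece per round.** Consider a simulated run in which round $k$ is answered using $F_k$ in place of $F$, both in (8) and in the value of $P$. Call the resulting minimizer $x^k$. The $k$th query depends only on $g^1,\dots,g^{k-1}$ and the scheme's randomness, and we condition on these.

By the optimality condition for (8), there is a probability vector $\alpha\in\mathbb R^k$ such that $x^k=x(\alpha)$, where
$$x(\alpha)_i=X_i\Big(1-\sum_{j\le k}\alpha_jg_i^j\Big).$$
For *fixed* $\alpha$, the variables $g_i^kx(\alpha)_i$ are independent and bounded in absolute value by $MH$, where $M=\max_jh_j$. By (5) and (9),
$$\mathbb E\langle g^k,x(\alpha)\rangle\ge-\frac{c_k}W\log\Big(1+\frac{h_k}{1-2\eta}\Big).$$

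Also by (9), the map $\alpha\mapsto\langle g^k,x(\alpha)\rangle$ is $2M^2$-Lipschitz in $\ell_1$. Apply Hoeffding's inequality on a sufficiently fine net of the simplex, whose size does not depend on $n$. With high probability, $\langle g^k,x(\alpha)\rangle$ is at least the displayed lower bound minus $\zeta$, simultaneously for all $\alpha$. Condition (c) then gives
$$c_k+\langle g^k,x^k\rangle\ge c_{k+1}+\zeta.$$

For $j>k$, the vector $g^j$ is independent of $x^k$. Hence with high probability,
$$c_j+\langle g^j,x^k\rangle\le c_{k+1}+\zeta.$$
So $F(x^k)=F_k(x^k)$. Since $F\ge F_k$ everywhere, $x^k$ also minimizes the true objective (8). By a union bound and induction on $k$, the simulated and true runs coincide with high probability.

**The output.** The simulated output $(\hat x,\hat P)$ is independent of $g^m$. With high probability, either $\hat x$ lies outside the box or $F(\hat x)\ge c_m-\zeta$. Thus the output is infeasible, or (6) and (7) show that its excess loss is at least $c_m-2\zeta-e_0>\epsilon$.

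For large $n$, averaging over $g^1,\dots,g^m$ yields a fixed valid instance on which the scheme fails with probability greater than $1/2$. □

### D.1 Proof of Theorem 3

We apply Lemma 7 to two consecutive groups of pieces. Throughout, $D$ is sufficiently large in terms of $\eta$ alone.

**Skewed pieces.** Put
$$q=\frac1{D\log D},\qquad b_k=\frac{\log D}2\Big(1-\frac{1+2\eta}W\Big)^{k-1}.$$
Let $m_1$ be the last index with $b_k\ge(\log\log D)^2$. Then $m_1=(1+o(1))\frac W{1+2\eta}\log\log D$, so
$$(1-5\eta)\,2D\log\log D\le m_1\le2D\log\log D.$$
For $k\le m_1$, take $S_k=(0,\eta]$ and $q_k=q$. Choose $h_k$ so that $c_k=e^{b_k}$.

Condition (a) holds because $c_k\le\sqrt D$ and $h_kq=c_k/(W\eta(1-q))\to0$. Condition (b) holds because $m_1q\to0$.

For (c), note that $h_k\le c_k(\log D)/\eta$. Hence
$$\log\Big(1+\frac{h_k}{1-2\eta}\Big)\le b_k+\log\frac{3\log D}\eta\le(1+\eta)b_k.$$
Since $b_k/W\to0$ uniformly, for $k<m_1$ we have
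$$\frac{c_{k+1}}{c_k}=e^{-(1+2\eta)b_k/W}<1-\frac{(1+\eta)b_k}W.$$
At $k=m_1$, the right side of (c) tends to infinity with $D$. Any next value $c_{m_1+1}\le1$ is therefore admissible.

**Symmetric pieces.** Put
$$j_0=\lceil W/\eta\rceil,\qquad m_2=\lfloor(1-5\eta)D/\sqrt\epsilon\rfloor-j_0.$$
If $m_2<D$, omit this group and take $m=m_1$. In that case $c_m\ge2\ge(1+\eta)\epsilon$.

Otherwise, take $m=m_1+m_2$ and divide $(\eta,1]$ into $m_2$ equal intervals. Give piece $m_1+j$ the $j$th interval and the parameters
$$q_{m_1+j}=\frac12,\qquad h_{m_1+j}=\frac{(1-3\eta)W}{j_0+j}\le\eta.$$
Conditions (a) and (b) are immediate, and $c_{m_1+1}\le W\eta/(4m_2)\le1$. For $k=m_1+j<m$, condition (c) follows from
$$\frac1W\log\Big(1+\frac{h_k}{1-2\eta}\Big)\le\frac{1-\eta}{j_0+j}<\frac1{j_0+j+1}=1-\frac{c_{k+1}}{c_k}.$$
The last piece satisfies
$$c_m=\frac{(1-\eta)(1-3\eta)W^2}{4m_2(m_2+j_0)}\ge\frac{1-8\eta}{(1-5\eta)^2}\,\epsilon\ge(1+\eta)\epsilon.$$

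**Conclusion.** For ordinary rounds, $e_0=0$. For mixed rounds with $B/\epsilon\le e^{\eta D/2}$, we have $e_0\le\epsilon e^{-\eta D/2}/\eta<\eta\epsilon$. So (d) holds in both cases.

By Lemma 7, at least $m$ rounds are needed, and
$$m\ge m_1+\frac{(1-5\eta)D}{\sqrt\epsilon}-O_\eta(D)\ge(1-6\eta)D\Big(\frac1{\sqrt\epsilon}+2\log\log D\Big).$$
Taking $\eta\le\delta/6$ and $c=\eta/2$ completes the proof. □

## E Proof of Theorem 5

Put $m=T+2$, and choose $\zeta>0$ so that $(m+1)\zeta<D$ and
$$\log\cosh\frac{D-(m+1)\zeta}{2m}>\epsilon.$$

**The instance.** Take disjoint blocks $I_1,\dots,I_m$ of $N$ indices each. Index $i$ has parameters $x_i,y_i\in[-D,D]$ and contributes two anchors. Both have negative logit $x_i$ or $y_i$ with equal probability. Their positive logits are $x_i$ and $y_i$, respectively. Hence
$$\mathcal L=\frac1{mN}\sum_i\log\cosh\frac{x_i-y_i}2.$$
Draw independent uniform signs $s_i$, and put
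$$X_k=\frac1N\sum_{i\in I_k}s_ix_i,\qquad Y_k=\frac1N\sum_{i\in I_k}s_iy_i,\qquad Y_0=D.$$
Let $\Theta$ be the subset of the box defined by
$$X_k\ge Y_{k-1}-\zeta,\qquad k=1,\dots,m.\tag{10}$$
The point $x=y=Ds$ is feasible and has loss zero. The starting point has $x_i=Ds_i$ on $I_1$ and all other coordinates zero, and is also feasible.

**One block per round.** A pairwise surrogate is a sum of univariate functions of the coordinates. Constraint $k$ involves only $y$ on $I_{k-1}$ and $x$ on $I_k$, so different constraints involve disjoint coordinates.

Simulate round $j$ by imposing only the constraints $k\le j+1$. By induction, the $j$th query depends on the signs only through $I_1,\dots,I_j$, and its answer only through $I_1,\dots,I_{j+1}$.

For $k\ge j+2$, the coordinates in constraint $k$ are set to the smallest minimizers of their univariate functions on $[-D,D]$. These depend only on the query, so they are independent of the signs in $I_{k-1}\cup I_k$. By Hoeffding's inequality, with probability tending to one as $N\to\infty$, we have $|X_k|,|Y_{k-1}|\le\zeta/2$ for all such $j$ and $k$. The simulated answers then lie in $\Theta$, and hence are the true answers.

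**The output.** The simulated output is independent of the signs in $I_m$. With probability tending to one, it lies outside the box or has $X_m\le\zeta$. If it is feasible, summing (10) gives
$$\frac1N\sum_i|x_i-y_i|\ge\sum_{k<m}(X_k-Y_k)\ge D-(m+1)\zeta.$$
By Jensen's inequality, its loss is at least $\log\cosh\frac{D-(m+1)\zeta}{2m}>\epsilon$. For large $N$, averaging over the signs gives a fixed instance on which the scheme fails with probability greater than $1/2$. □
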